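\documentclass{elsart}

\usepackage{amsfonts}
\usepackage{amssymb,amsmath}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\1{\mathbf{1}}
\def\dd{\mathbf{d}}
\def\uu{\mathbf{u}}
\def\vv{\mathbf{v}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\eps{\varepsilon}
\def\I{\mathbf{I}}
\def\M{\mathbf{M}}
\def\W{\mathbf{W}}
\def\DD{\mathbf{D}}
\def\HH{\mathbf{H}}
\def\QQ{\mathbf{Q}}
\def\TT{\mathbf{T}}
\def\YY{\mathbf{Y}}
\def\Vol{{\mathtt{Vol}}}
\def\err{{\mathtt{err}}}

\begin{document}

\begin{frontmatter}
\title{Modularity spectra and regular partitions \\
of weighted graphs with an optimal \\ number of clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that all but $k-1$ eigenvalues of the normalized modularity matrix are
at most $\eps$ in absolute value. Under balancing conditions, Bolla proved that
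the $k$ spectral clusters form ${\cal O}(\sqrt{2k}\,s+\eps)$-volume regular
pairs, where $s^2$ is the $k$-variance of the vertex representatives. The
number $s$ need not be small. We determine how fast this term disappears when
the clusters are refined. In every edge-weighted graph, $K\ge k$ clusters give
a block approximation with spectral norm error ${\cal O}(\eps+s_K)$, where the
explicit quantity $s_K$ is at most $\min\{s,K^{-1/(k-1)}\}$ and the implied
constant is absolute. In particular, error ${\cal O}(\eps)$ is attained with a
number of clusters that is bounded in terms of $\eps$ and the structural
eigenvalues alone. Nothing is assumed about degrees, density or cluster sizes.
Matching lower bounds are given, including a logarithmic factor.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{intro}

The aim of this paper is to find out how regular a partition of an
edge-weighted graph can be guaranteed from its normalized modularity spectrum,
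and how many clusters are needed for it. Our starting point is the main theorem
of Bolla~\cite{Bol13}. It bounds the constant of volume regularity of the $k$
spectral clusters by the sum of two terms. One is the bound $\eps$ on the
non-structural eigenvalues. The other contains the $k$-variance $s^2$ of the
vertex representatives, and it can stay away from zero as $\eps\to0$.

In Theorem~\ref{main}, we extend this estimate to any number $K\ge k$ of
clusters. The term $\sqrt{2k}\,s$ is replaced by a quantity that is at most $s$
and at most $K^{-1/(k-1)}$. The balancing conditions are dropped, and the
conclusion is strengthened to an approximation in spectral norm, which controls
the cut between any two vertex-subsets, however small they are. The case $K=k$
is elementary and contains the theorem of~\cite{Bol13}. The main contribution
is the decay in $K$, uniformly over all weighted graphs. It rests on
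Theorem~\ref{refine}, which also shows that at most $(c/\eps)^{k-1}$ clusters,
with an absolute constant $c$, eliminate the $k$-variance from the estimate.

In Theorem~\ref{lower}, we prove that these bounds are the right ones. For
fixed $k$, the new term is optimal up to a constant factor, simultaneously in
$s$ and $K$. In particular, the $k$-variance cannot be eliminated without
increasing the number of clusters.

\section{Preliminaries}
\label{pre}

Let $G=(V,\W)$ be an edge-weighted graph on $n$ vertices, where $\W=(w_{ij})$
is symmetric with non-negative entries. We assume that the \textit{generalized
degrees} $d_i=\sum_j w_{ij}$ are positive and add up to 1. They form the
diagonal matrix $\DD$, and the largest one is $d_{\max}$. For $X,Y\subseteq V$,
put
$$
 \Vol(X)=\sum_{i\in X}d_i,\quad w(X,Y)=\sum_{i\in X}\sum_{j\in Y}w_{ij},\quad
 \rho(X,Y)=\frac{w(X,Y)}{\Vol(X)\Vol(Y)},
$$
the last for non-empty sets. The \textit{normalized modularity matrix} is
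$\M_D=\DD^{-1/2}\W\DD^{-1/2}-\sqrt{\dd}\sqrt{\dd}^T$, where
$\sqrt{\dd}=(\sqrt{d_1},\dots,\sqrt{d_n})^T$. We list its eigenvalues as
$1\ge|\mu_1|\ge\dots\ge|\mu_n|=0$, with orthonormal eigenvectors
$\uu_1,\dots,\uu_{n-1}$ and $\uu_n=\sqrt{\dd}$.

We work with functions on $V$ and the inner product
$\langle f,g\rangle=\sum_i d_if(i)g(i)$. The symbol $\|\cdot\|$ denotes the
corresponding norm and operator norm, $|\cdot|$ is the Euclidean norm of
$\R^m$, and $\preceq$ is the positive semidefinite order. The stochastic matrix
$\TT=\DD^{-1}\W$ is self-adjoint, has norm 1, and satisfies
$\langle\1_X,\TT\1_Y\rangle=w(X,Y)$. The constant function $\1$ and the
functions $f_l=\DD^{-1/2}\uu_l$ $(1\le l<n)$ form an orthonormal basis, with
$\TT\1=\1$ and $\TT f_l=\mu_lf_l$.

The \textit{projection of a partition} $P=(V_1,\dots,V_K)$ is the matrix $\QQ$
that replaces a function by its weighted mean on each cluster. It is both an
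orthogonal projection and a stochastic matrix. The \textit{representative} of
vertex $i$ is $(f_1(i),\dots,f_{k-1}(i))$, and the weighted
\textit{$k$-variance} of the representatives is
\begin{equation}\label{variance}
 s^2=\min\sum_{l=1}^{k-1}\|(\I-\QQ)f_l\|^2 ,
\end{equation}
where the minimum is over the $k$-partitions of $V$. This is the optimum of the
weighted $k$-means problem. As in~\cite{Bol13}, where a notion of~\cite{Alon}
is adapted, the pair $(A,B)$ is called \textit{$\alpha$-volume regular} if
$$
 |w(X,Y)-\rho(A,B)\Vol(X)\Vol(Y)|\le\alpha\sqrt{\Vol(A)\Vol(B)}
$$
for all $X\subseteq A$, $Y\subseteq B$. We call a partition $\alpha$-volume
regular if all of its pairs $(V_a,V_b)$ are such, including those with $a=b$.
Every partition is 1-volume regular.

The following earlier results are the closest to ours.

\begin{itemize}
\item[{(a)}]
Let $|\mu_{k-1}|>\eps\ge|\mu_k|$. Assume that $d_i=\Theta(1/n)$ for all $i$,
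and that each cluster of the partition attaining~(\ref{variance}) contains a
fixed positive proportion of the vertices. Bolla~\cite{Bol13} proved that this
partition is ${\cal O}(\sqrt{2k}\,s+\eps)$-volume regular. An earlier
version~\cite{Bol11} states the constant $2(\sqrt2s+\eps)$. Versions for
contingency tables and for the multiway discrepancy are in~\cite{BolSVD,Bol15},
and a converse bounding $|\mu_k|$ is in~\cite{Bol14}. All of these forward
estimates contain the $k$-variance.

\item[{(b)}]
The use of more clusters than eigenvectors is proposed by Bolla et
al.~\cite{Carpet}, who estimate the $2^{k-1}$-variance of the Laplacian based
representatives. Kwok et al.~\cite[Lemma 3.1]{Kwok} approximate a single
function of small energy by a step-function. In both cases the error is bounded
by a ratio of normalized Laplacian eigenvalues, which is small only if the
structural eigenvalues are close to 1.

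\item[{(c)}]
The weak regularity lemma of Frieze and Kannan~\cite{Frieze} approximates a
dense graph within $\eps$ in cut norm, using $2^{{\cal O}(1/\eps^2)}$ clusters.
Szegedy~\cite{Szegedy} gave a spectral regularity lemma for bounded kernels.
For arbitrary graphs, Oveis Gharan and Trevisan~\cite{OGT} obtain cut norm
error ${\cal O}(\eps)$ with ${\cal O}(\tau/\eps^2)$ degree-weighted cut
matrices, and hence with $2^{{\cal O}(\tau/\eps^2)}$ clusters, where
$\tau=1+\sum_{|\mu_l|>\eps}\mu_l^2$; see also~\cite{Bodwin}. A cut norm error
is additive, so it carries no information on sets of volume less than $\eps$.

\item[{(d)}]
The error of quantizing an $m$-dimensional distribution by $K$ points is
${\cal O}(K^{-1/m})$, with a constant depending on a moment of order greater
than 2, see~\cite{Graf}. Our representatives have no uniform bound on such
moments. Pe{\l}czy\'nski and Rosenthal~\cite{PR} approximate finite dimensional
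subspaces of $L^p$ uniformly by step-functions, but only after a change of
density. Here the density is prescribed by the degrees.
\end{itemize}

We will show that the non-negativity of the weights makes up for the missing
moment condition: up to a small error, the lengths of the representatives
occupy only a few dyadic scales. That distant scales interact weakly in a
matrix of bounded row sums is the idea behind the converse mixing lemmas of
Bilu and Linial~\cite{Bilu} and Butler~\cite{Butler}. We use it to show that
too many scales would produce too many large eigenvalues. On the remaining
scales we round the representatives to lattices, by an extreme point argument
in the manner of Beck and Fiala~\cite{Beck}. The product that results from
counting the lattice points is familiar from the metric entropy of
ellipsoids~\cite{GKS}.

\section{Normalized modularity and block approximation}
\label{block}

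The Expander Mixing Lemma for weighted graphs (see~\cite{Bol13}) bounds
$|w(X,Y)-\Vol(X)\Vol(Y)|$ by $|\mu_1|\sqrt{\Vol(X)\Vol(Y)}$ for all
$X,Y\subseteq V$. The following quantity plays the role of $|\mu_1|$ when there
are several clusters.

\begin{defn}
The block approximation error of the partition $P=(V_1,\dots,V_K)$ with
projection $\QQ$ is $\err(P)=\|\TT-\QQ\TT\QQ\|$. Equivalently, it is the usual
spectral norm of $\DD^{-1/2}(\W-\hat\W)\DD^{-1/2}$, where
$\hat w_{ij}=d_id_j\rho(V_a,V_b)$ for $i\in V_a$, $j\in V_b$.
\end{defn}

Applying $\TT-\QQ\TT\QQ$ to indicator functions, we get for all
$X,Y\subseteq V$ that
\begin{equation}\label{mixing}
\begin{aligned}
 \Big|w(X,Y)-\sum_{a,b=1}^K\rho(V_a,V_b)&\Vol(X\cap V_a)\Vol(Y\cap V_b)\Big|\\
 &\le\err(P)\sqrt{\Vol(X)\Vol(Y)} .
\end{aligned}
\end{equation}
In particular, $P$ is $\err(P)$-volume regular, and its multiway discrepancy in
the sense of~\cite{Bol14} is at most $\err(P)$. From now on, $c=5000$; we have
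not tried to optimize this constant.

\begin{thm}\label{main}
Let $G$ be an edge-weighted graph, $2\le k\le n$, and $|\mu_k|\le\eps$. Let the
$k$-partition $P_0$ attain the $k$-variance $s^2$. With $\bar s=\min\{s,1\}$,
put
\begin{equation}\label{sK}
 s_K=\bar s\cdot\min\left\{1,
 \left(\frac{\ln(e/\bar s)}{K}\right)^{1/(k-1)}\right\},
\end{equation}
and $s_K=0$ if $s=0$. Then the following hold.
\begin{itemize}
\item[(i)] $\err(P_0)\le\frac2{\sqrt3}\sqrt{\eps^2+\bar s^2}$.
\item[(ii)] For every integer $K\ge k$, there is a refinement $P$ of $P_0$ with
at most $K$ clusters such that
$$
 \err(P)\le4\eps+8c\,s_K\le4\eps+8c\,K^{-1/(k-1)} .
$$
\item[(iii)] For every integer $K\ge k$, there is an $\alpha$-volume regular
partition with at most $K$ clusters, where
$$
 \alpha={\cal O}\Big(\eps+\frac kK\,s_K+K\sqrt{d_{\max}}\Big)
$$
and the implied constant is absolute.
\end{itemize}
\end{thm}

Note that volume regularity becomes a weaker requirement as $K$ grows: if
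$w_{ij}={\cal O}(d_id_j)$, then any $K$ clusters of equal volume are
${\cal O}(1/K)$-volume regular. Inequality~(\ref{mixing}) does not weaken in
this way, and therefore (ii) is the principal statement. In (iii), the middle
term is at most $kK^{-k/(k-1)}$, which is of smaller order than $1/K$. The last
term tends to zero for fixed $K$ if there are no dominant vertices, as assumed
in~\cite{Bol13}.

Theorem~\ref{main} will be derived from a statement about refining an arbitrary
partition.

\begin{thm}\label{refine}
Let $P_0$ be a partition of $V$ into $k_0$ clusters, with projection $\QQ_0$.
Let $1\ge\sigma_1\ge\sigma_2\ge\dots$ be the singular values of the operator
$(\I-\QQ_0)\TT$, and let $0<\gamma<\sigma_1$. Then $P_0$ has a refinement $P$
with $\err(P)\le2\sqrt3\,\gamma$ and with at most
$$
 k_0\,\ln\frac e{\sigma_1}\prod_{l:\,\sigma_l>\gamma}\frac{c\,\sigma_l}{\gamma}
$$
clusters.
\end{thm}

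If $P_0$ consists of a single cluster, then $\sigma_l=|\mu_l|$. The function
$u\ln(e/u)$ increases on $(0,1]$ and is at most 1 there. Hence we obtain an
estimate in which the eigenvectors do not appear.

\begin{cor}\label{spectral}
If $|\mu_{k-1}|>\eps\ge|\mu_k|$ and $\eps>0$, then there is a partition $P$
with $\err(P)\le4\eps$ whose number of clusters is at most
$$
 \ln\frac e{|\mu_1|}\prod_{l=1}^{k-1}\frac{c\,|\mu_l|}{\eps}
 \le\Big(\frac c\eps\Big)^{k-1}.
$$
\end{cor}

As $\ln(cu)\le9u^2$ for $u\ge1$, the number on the left is at most
$\exp(9\tau/\eps^2)$, with $\tau$ as in Section~\ref{pre}~(c). Thus the cluster
counts quoted there suffice even in spectral norm. For fixed $k$, our count is
polynomial in $1/\eps$, whereas those are exponential.

For the proofs we need three lemmas. The first one reduces the problem to a
one-sided approximation.

\begin{lem}\label{oneside}
If $\QQ$ is the projection of $P$, then
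$$
 \|(\I-\QQ)\TT\|\le\err(P)\le\frac2{\sqrt3}\|(\I-\QQ)\TT\| .
$$
\end{lem}

\begin{pf}
The first inequality follows from $(\I-\QQ)(\TT-\QQ\TT\QQ)=(\I-\QQ)\TT$. For
the second, let $\|f\|=1$, $g=\QQ f$, $h=f-g$, and $u=\|h\|^2$. Then
$$
 \langle f,(\TT-\QQ\TT\QQ)f\rangle=\langle h,(\I-\QQ)\TT(2g+h)\rangle ,
$$
and $\|h\|\cdot\|2g+h\|=\sqrt{u(4-3u)}\le2/\sqrt3$. This suffices, because
$\TT-\QQ\TT\QQ$ is self-adjoint. \qed
\end{pf}

In the setting of Theorem~\ref{refine}, consider the matrix
$$
 \HH=(H_{ij})=(\I-\QQ_0)\TT^2(\I-\QQ_0).
$$
It is self-adjoint, while $\QQ_0$ and $\TT$ are stochastic. Therefore,
\begin{equation}\label{rows}
 d_iH_{ij}=d_jH_{ji}\quad\textrm{and}\quad\sum_j|H_{ij}|\le4 .
\end{equation}
Let $\varphi_1,\varphi_2,\dots$ be orthonormal eigenfunctions of $\HH$ with
eigenvalues $\sigma_1^2,\sigma_2^2,\dots$, and let $m\ge1$ be the number of
indices with $\sigma_l>\gamma$. Put
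$$
 \x_i=(\varphi_1(i),\dots,\varphi_m(i))^T,\qquad
 \y_i=(\sigma_1\varphi_1(i),\dots,\sigma_m\varphi_m(i))^T .
$$
Let $\YY$ map $\vv\in\R^m$ to the function $i\mapsto\y_i^T\vv$, and let $\YY^*$
be its adjoint. By the spectral decomposition of $\HH$,
\begin{equation}\label{sandwich}
 \YY\YY^*\preceq\HH\preceq\YY\YY^*+\gamma^2\I .
\end{equation}
For $Z\subseteq V$, define
$\nu(Z)=\max_{|\vv|=1}\sum_{i\in Z}d_i(\y_i^T\vv)^2$. Then
\begin{equation}\label{traces}
 \nu(V)=\sigma_1^2,\qquad\sum_{i\in Z}d_i|\y_i|^2\le m\,\nu(Z),\qquad
 \sum_{i\in V}d_i|\x_i|^2=m .
\end{equation}
The \textit{scale} of a vertex $i$ with $\y_i\ne0$ is the integer
$\lceil\log_2|\y_i|\rceil$. The next lemma is the key step.

\begin{lem}\label{scales}
For every integer $b\ge1$ there is a set $J$ of at most $2mb$ integers with the
following property. If $Z$ consists of the vertices with $\y_i=0$ and of those
whose scale is not in $J$, then
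$$
 \nu(Z)\le2\gamma^2+6\sqrt m\,\sigma_1 2^{-b/2}.
$$
\end{lem}

\begin{pf}
For $p\in\Z$, the \textit{window} $U_p=\{i:2^{pb}<|\y_i|\le2^{(p+1)b}\}$
comprises $b$ consecutive scales. Let
$$
 \eta_p=\sum_{q:\,|q-p|\ge2}\ \sum_{i\in U_p}\sum_{j\in U_q}
 d_i|H_{ij}|\,|\y_i|\,|\y_j| .
$$
If $i\in U_p$, $j\in U_q$ and $q\le p-2$, then $|\y_j|\le2^{-b}|\y_i|$. Hence,
by~(\ref{rows}) and~(\ref{traces}),
\begin{equation}\label{far}
 \sum_p\eta_p\le2\cdot4\cdot2^{-b}\sum_id_i|\y_i|^2\le8m\sigma_1^22^{-b}.
\end{equation}
Call a function $g$ \textit{admissible} if $|g(i)|\le|\y_i|$ for all $i$. Let
$p$ run over integers of one parity, let $g_p$ be admissible and supported on
$U_p$, and let $g=\sum_p\lambda_pg_p$ with real $\lambda_p$. Since
$|\lambda_p\lambda_q|\le(\lambda_p^2+\lambda_q^2)/2$, we have
\begin{equation}\label{diagonal}
 \Big|\langle g,\HH g\rangle-\sum_p\lambda_p^2\langle g_p,\HH g_p\rangle\Big|
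 \le\sum_p\lambda_p^2\eta_p .
\end{equation}

Call $U_p$ \textit{active} if it supports an admissible function $g_p$ with
\begin{equation}\label{active}
 \langle g_p,\HH g_p\rangle>\gamma^2\|g_p\|^2+\eta_p .
\end{equation}
Suppose that $m+1$ windows of the same parity are active. Their functions $g_p$
are non-zero and have disjoint supports, so they span an $(m+1)$-dimensional
space. By~(\ref{diagonal}), $\langle g,\HH g\rangle>\gamma^2\|g\|^2$ for every
non-zero $g$ in this space. This is impossible, as only $m$ eigenvalues of
$\HH$ exceed $\gamma^2$. So at most $2m$ windows are active, and we let $J$ be
the set of their scales.

Fix a unit vector $\vv$ and $r\in\{0,1\}$. Let $g$ be equal to $\YY\vv$ on the
inactive windows of parity $r$, and to zero elsewhere. Let $\eta^{(r)}$ be the
sum of $\eta_p$ over these windows. The function $g$ is admissible, and
$\|g\|^2=\langle g,\YY\vv\rangle\le|\YY^*g|$. We use~(\ref{sandwich}),
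then~(\ref{diagonal}) with all $\lambda_p=1$, and the failure
of~(\ref{active}). This gives
$$
 \|g\|^4\le\langle g,\HH g\rangle\le\gamma^2\|g\|^2+2\eta^{(r)},
$$
whence $\|g\|^2\le\gamma^2+\sqrt{2\eta^{(r)}}$. Adding the two parities, we get
$$
 \sum_{i\in Z}d_i(\y_i^T\vv)^2\le2\gamma^2+2\sqrt{\eta^{(0)}+\eta^{(1)}} .
$$
The statement follows from~(\ref{far}) and $2\sqrt8<6$. \qed
\end{pf}

Rounding every coordinate to the nearest multiple of a mesh size could lose a
factor $\sqrt m$ in operator norm. We avoid this by making the rounding errors
of the coordinates orthogonal.

\begin{lem}\label{rounding}
Let $S\subseteq V$, and let $h_i>0$ for $i\in S$. There are vectors
$\z_i\in\R^m$ $(i\in S)$ such that
$\lfloor y_{il}/h_i\rfloor\le z_{il}\le\lceil y_{il}/h_i\rceil$ for all $i$ and
$l$, all but at most $\binom m2$ of them are in $\Z^m$, and for every unit
vector $\vv$,
$$
 \sum_{i\in S}d_i\big((\y_i-h_i\z_i)^T\vv\big)^2\le\sum_{i\in S}d_ih_i^2 .
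$$
\end{lem}

\begin{pf}
We choose $(z_{il})_{i\in S}$ successively for $l=1,\dots,m$. Write
$g_l(i)=y_{il}-h_iz_{il}$ on $S$, and $g_l=0$ outside $S$. In step $l$, the
required bounds on the $z_{il}$ and the $l-1$ equations
$\langle g_l,g_{l'}\rangle=0$ $(l'<l)$ define a polytope. It is non-empty,
since it contains the point $z_{il}=y_{il}/h_i$. Choose an extreme point of it.
At most $l-1$ coordinates of this point lie strictly between their bounds,
since otherwise we could move them in two opposite directions while keeping the
equations. Thus at most $\sum_l(l-1)=\binom m2$ vertices receive a non-integer
coordinate. The functions $g_l$ are pairwise orthogonal and $|g_l(i)|\le h_i$,
so $\|\sum_lv_lg_l\|^2=\sum_lv_l^2\|g_l\|^2\le\sum_{i\in S}d_ih_i^2$. \qed
\end{pf}

\begin{pf}(Theorem~\ref{refine}).
\textit{The mesh sizes.} Let $t^*\ge1$ be the least integer with
$8^{-t^*}\sigma_1^2\le\gamma^2$. For $t=1,\dots,t^*$, apply Lemma~\ref{scales}
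with
$$
 b_t=\big\lceil2\log_2(6\sqrt m\,8^t/\sigma_1)\big\rceil ,
$$
and denote the resulting sets by $J_t$ and $Z_t$. Then
$\nu(Z_t)\le2\gamma^2+8^{-t}\sigma_1^2$, and so
\begin{equation}\label{tails}
 \nu(Z_{t^*})\le3\gamma^2,\qquad
 \nu(Z_t)\le3\cdot8^{-t}\sigma_1^2\quad(1\le t<t^*).
\end{equation}
Put $Z_0=V$ and $S=V\setminus Z_{t^*}$. For $i\in S$, let $t(i)$ be the largest
$t$ with $i\in Z_t$. Then $t(i)<t^*$, $\y_i\ne0$, and the scale of $i$ belongs
to $J_{t(i)+1}$. Define
$$
 \omega_i=\frac1{\sqrt m}\max\Big\{|\x_i|,\ \frac{2^{t(i)}|\y_i|}{\sigma_1}\Big\},
$$
and let $h_i$ be the integer power of 2 with
$\gamma\omega_i/2<h_i\le\gamma\omega_i$. By~(\ref{traces}) and~(\ref{tails}),
\begin{equation}\label{mesh}
 \frac1{\gamma^2}\sum_{i\in S}d_ih_i^2
 \le1+\sum_{t=0}^{t^*-1}\frac{4^t\nu(Z_t)}{\sigma_1^2}
 \le2+3\sum_{t\ge1}2^{-t}=5 .
\end{equation}

\textit{The partition and its error.} Take the vectors $\z_i$ of
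Lemma~\ref{rounding}. Put $\hat\y_i=h_i\z_i$ for $i\in S$, and $\hat\y_i=0$
otherwise. Let $P$ be obtained by splitting each cluster of $P_0$ according to
the value of $\hat\y_i$, and let $\QQ$ be its projection. For a unit vector
$\vv$, the function $i\mapsto\hat\y_i^T\vv$ is constant on the clusters of $P$.
Hence, by Lemma~\ref{rounding}, (\ref{tails}) and~(\ref{mesh}),
$$
 \|(\I-\QQ)\YY\vv\|^2\le\sum_{i\in V}d_i\big((\y_i-\hat\y_i)^T\vv\big)^2
 \le5\gamma^2+3\gamma^2 .
$$
Since $(\I-\QQ)(\I-\QQ_0)=\I-\QQ$, it follows from~(\ref{sandwich}) that
$$
 \|(\I-\QQ)\TT\|^2=\|(\I-\QQ)\HH(\I-\QQ)\|\le8\gamma^2+\gamma^2 .
$$
Lemma~\ref{oneside} gives $\err(P)\le2\sqrt3\,\gamma$.

\textit{The number of clusters.} Fix $0\le t<t^*$ and $j\in J_{t+1}$. We count
the pairs $(h_i,\z_i)$ with $\z_i\in\Z^m$ that occur at vertices $i\in S$ of
scale $j$ with $t(i)=t$. We have $\gamma|\x_i|\le|\y_i|$ and
$2^t\gamma\le\sigma_1$, so $h_i\le|\y_i|\le2^j$. Thus $r=2^j/h_i$ is a power of
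2 satisfying
$$
 1\le r\le\frac{4|\y_i|}{\gamma\omega_i}\le4\sqrt m\,2^{-t}\frac{\sigma_1}\gamma .
$$
Given $r$, the mesh size $h_i$ is determined and $|z_{i1}|\le r$, which leaves
at most $3r$ values for $z_{i1}$. Summing over $r$, we see that the pair
$(h_i,z_{i1})$ takes at most $24\sqrt m\,2^{-t}\sigma_1/\gamma$ values.

For the other coordinates, put $a_l=2\sigma_l/\gamma$ and $u_+=\max\{u,0\}$.
Then $(|z_{il}|-1)_+\le|y_{il}|/h_i\le a_l|\varphi_l(i)|/\omega_i$, and
therefore,
$$
 \sum_{l=2}^m\frac{(|z_{il}|-1)_+}{a_l}\le\frac{\sqrt m\,|\x_i|}{\omega_i}\le m .
$$
The number of integer vectors $(z_{i2},\dots,z_{im})$ with this property is at
most
$$
 e^m\prod_{l=2}^m\sum_{z\in\Z}e^{-(|z|-1)_+/a_l}
 \le e^m\prod_{l=2}^m(3+2a_l)\le e^m\prod_{l=2}^m\frac{7\sigma_l}\gamma .
$$

It remains to sum over $t$ and $j$. Write $L=\ln(e/\sigma_1)\ge1$ and
$\Pi=\prod_{l=1}^m(\sigma_l/\gamma)\ge1$. From
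$b_{t+1}\le13+6t+\log_2m+3\ln(1/\sigma_1)$ we get
$$
 \sum_{t=0}^{t^*-1}2^{-t}|J_{t+1}|
 \le2m\big(38+2\log_2m+6\ln(1/\sigma_1)\big)\le76m^2L .
$$
We also count the value 0 and the vertices with $\z_i\notin\Z^m$. Altogether,
$\hat\y_i$ takes at most
$$
 1+\binom m2+1824\,m^{5/2}e^m7^{m-1}L\,\Pi
 \le4960\,(42e)^{m-1}L\,\Pi\le c^mL\,\Pi
$$
values, where we used $m^{5/2}\le6^{m-1}$. Each cluster of $P_0$ is split into
at most this many parts. \qed
\end{pf}

\begin{pf}(Theorem~\ref{main}).
Let $\QQ_0$, $\HH$ and $\sigma_l$ belong to $P_0$ as above, and let
$\mathbf F$ be the orthogonal projection onto the span of
$\1,f_1,\dots,f_{k-1}$. As $\TT^2\preceq\mathbf F+\eps^2\I$, we have
$$
 \HH\preceq(\I-\QQ_0)\mathbf F(\I-\QQ_0)+\eps^2\I .
$$
The first operator on the right is positive semidefinite, has norm at most 1,
and has trace $s^2$. Its rank is at most $k-1$, because $\QQ_0\1=\1$.
Consequently,
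\begin{equation}\label{sigma}
 \sigma_1^2\le\bar s^2+\eps^2\quad\textrm{and}\quad\sigma_k\le\eps .
\end{equation}
Together with Lemma~\ref{oneside}, this proves (i).

For (ii), we may assume $s>0$. Put
$\delta=2c\bar s\,(\ln(e/\bar s)/K)^{1/(k-1)}$. Since
$\min\{\delta,\bar s\}\le2cs_K$, it suffices to achieve
$\err(P)\le4\eps+4\min\{\delta,\bar s\}$. If $\delta\ge\bar s$, then $P_0$ does
so by (i). Otherwise, let $\gamma=\sqrt{\eps^2+\delta^2}$. If
$\sigma_1\le\gamma$, then $P_0$ does so by Lemma~\ref{oneside}. In the
remaining case, Theorem~\ref{refine} gives a refinement of the required
accuracy, and we only have to count its clusters.

By~(\ref{sigma}), at most $k-1$ singular values exceed $\gamma$. All of them
satisfy $\sigma_l/\gamma\le\bar s/\delta$, since $\delta<\bar s$. Moreover,
$$
 \frac{\sigma_1}\gamma\ln\frac e{\sigma_1}\le\frac{\bar s}\delta\ln\frac e{\bar s}.
$$
Indeed, if $\sigma_1\ge\bar s$, this holds factor by factor. Otherwise it
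follows from $\gamma\ge\delta$ and the monotonicity of $u\ln(e/u)$. Hence the
number of clusters is at most
$$
 k\ln\frac e{\bar s}\,\Big(\frac{c\bar s}\delta\Big)^{k-1}
 =\frac{kK}{2^{k-1}}\le K .
$$
Finally, $s_K\le K^{-1/(k-1)}$ follows from $\ln(e/\bar s)\ge1$ and
$\bar s\ln(e/\bar s)\le1$.

We turn to (iii). For $K<2k$ it follows from (ii), and it is trivial if
$\theta:=K\sqrt{d_{\max}}>1$. So let $K\ge2k$ and $\theta\le1$. Put
$N=\lfloor K/2\rfloor$; then $N\ge k$, $N\ge K/3$ and $s_N\le3s_K$. By (ii),
there is a partition $P$ with at most $N$ clusters and with
$\beta:=\err(P)\le4\eps+24cs_K$. We may assume $\beta>0$. Let $\QQ$ be its
projection and $g_l=(\I-\QQ)\TT f_l$, so that $\|g_l\|\le\beta$. Give vertex
$i$ the \textit{load}
$$
 d_i\sum_{l=1}^{k-1}\big(f_l(i)^2+g_l(i)^2/\beta^2\big).
$$
The total load is at most $2k$. Thus the set $R$ of vertices with load greater
than $2k/N$ has at most $N$ elements. In each cluster of $P$, divide the
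vertices outside $R$ greedily into pieces of load at most $4k/N$, so that all
pieces but the last have load at least $2k/N$. There are at most $2N\le K$
pieces altogether.

Let $A$ and $B$ be pieces, possibly equal. Let $f$ be supported on $A$ with
$\langle f,\1\rangle=0$, and let $g$ be supported on $B$. Then $\QQ f=0$, so
$\mu_l\langle f,f_l\rangle=\langle f,g_l\rangle$. The spectral decomposition of
$\TT$ and the Cauchy--Schwarz inequality yield
\begin{equation}\label{local}
 |\langle f,\TT g\rangle|\le\eps\|f\|\|g\|
 +\sum_{l=1}^{k-1}|\langle f,g_l\rangle\langle g,f_l\rangle|
 \le\Big(\eps+\frac{4k\beta}N\Big)\|f\|\|g\| .
\end{equation}
For $X\subseteq A$, write $\chi_{X,A}=\frac{\Vol(X)}{\Vol(A)}\1_A$. If also
$Y\subseteq B$, then
\begin{equation}\label{deviation}
 w(X,Y)-\rho(A,B)\Vol(X)\Vol(Y)
 =\langle\1_X,\TT\1_Y\rangle-\langle\chi_{X,A},\TT\chi_{Y,B}\rangle .
\end{equation}
The right side equals $\langle\1_X-\chi_{X,A},\TT\1_Y\rangle
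+\langle\1_Y-\chi_{Y,B},\TT\chi_{X,A}\rangle$. So, by~(\ref{local}), every pair
of pieces is $(2\eps+8k\beta/N)$-volume regular.

Finally, add $R$ to a piece $A$ of the largest volume. We have
$\Vol(R)\le\theta^2/(2K)\le1/2$, hence $\Vol(A)\ge1/(2K)$ and
$\Vol(R)\le\theta^2\Vol(A)$. For $X\subseteq A\cup R$, the ratios
$\Vol(X)/\Vol(A\cup R)$ and $\Vol(X\cap A)/\Vol(A)$ differ by at most
$\theta^2$. Therefore,
$$
 \|\1_X-\1_{X\cap A}\|\le\theta\sqrt{\Vol(A)},\qquad
 \|\chi_{X,A\cup R}-\chi_{X\cap A,A}\|\le2\theta\sqrt{\Vol(A)} .
$$
By~(\ref{deviation}) and $\|\TT\|=1$, the constant of volume regularity of any
pair increases by at most $6\theta$. The resulting partition is $\alpha$-volume
regular with
$$
 \alpha=2\eps+\frac{8k\beta}N+6\theta
 \le34\eps+576c\,\frac kK\,s_K+6K\sqrt{d_{\max}},
$$
as required. \qed
\end{pf}

\begin{rem}
The proof does not use that $P_0$ attains the minimum in~(\ref{variance}).
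Theorem~\ref{main} holds for the output of any $k$-means heuristic, if $s^2$
denotes the sum of the inner variances of that output.
\end{rem}

\section{Optimality of the error and of the number of clusters}
\label{optimal}

If $P$ has at most $K<n$ clusters, then $\QQ\TT\QQ$ has rank at most $K$. The
singular values of $\TT$ are $1,|\mu_1|,\dots,|\mu_{n-1}|$, so
$\err(P)\ge|\mu_K|$. With the minimum taken over such partitions,
Theorem~\ref{main} gives
$$
 |\mu_K|\le\min_P\err(P)\le\min_{2\le k\le K}
 \big(4|\mu_k|+8c\,K^{-1/(k-1)}\big).
$$
Thus a class of weighted graphs has block approximations of any prescribed
accuracy with boundedly many clusters if and only if $|\mu_k|\to0$ as
$k\to\infty$, uniformly over the class (we put $\mu_k=0$ for $k>n$). Since
$|\mu_K|$ may equal $|\mu_k|$, the term of order $\eps$ in
Theorem~\ref{main}~(ii) is necessary. We now show that the other term is
necessary too, even if all degrees are equal.

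\begin{thm}\label{lower}
Let $m=k-1\ge1$, and let $\mu_1,\dots,\mu_m$ be real numbers with
$|\mu_1|\ge\dots\ge|\mu_m|>0$ and $\sum_l|\mu_l|\le1/16$. Let $0<\beta\le1$ and
$0<\gamma\le\beta|\mu_1|/8$. Each of the two properties below is possessed by
arbitrarily large connected edge-weighted graphs without loops, in which
$d_i=1/n$ for all $i$, the first $m$ eigenvalues of $\M_D$ are
$\mu_1,\dots,\mu_m$, further $|\mu_k|\le4/n$ and $s^2\le m\beta^2$.
\begin{itemize}
\item[(i)] Every partition $P$ with $\err(P)\le\gamma$ has at least
$$
 \ln\frac e{\beta|\mu_1|}\prod_{l=1}^m\frac{\beta|\mu_l|}{c\gamma}
$$
clusters.
\item[(ii)] If a partition with $K$ clusters is $\frac\gamma{16K}$-volume
regular, then $K\ge\prod_{l=1}^m\frac{\beta|\mu_l|}{c\gamma}$.
\end{itemize}
\end{thm}

\begin{pf}
Put $\Lambda=\sum_l|\mu_l|$ and $a_l=\beta|\mu_l|/(2\gamma)$, and fix an
integer $q\ge a_1$. Let $N\ge1$ be an integer with
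\begin{equation}\label{N}
 \beta2^N\le\frac1{2\sqrt\Lambda} ;
\end{equation}
the value $N=1$ is always allowed. Consider the following independent random
variables. The variable $\zeta$ is uniform on $\{1,\dots,k\}$. The variable $r$
equals $2^j$ with probability $4^{-j}/N$ $(j=0,\dots,N-1)$, and 0 with the
remaining probability, so that $\E r^2=1$. The variables $\xi_1,\dots,\xi_m$
are uniform on $\{\pm(1+u/q):u=0,\dots,q-1\}$. Let
$\kappa=(\E\xi_1^2)^{1/2}\in[1,2]$, and for $l=1,\dots,m$, put
$$
 v_l=\sqrt{2(1-\beta^2)}\,\cos\frac{\pi l(\zeta-1/2)}k,\qquad
 f_l=v_l+\frac\beta\kappa\,r\xi_l .
$$
By the orthogonality of the discrete cosines, $\1,f_1,\dots,f_m$ are
orthonormal. By~(\ref{N}), $|f_l|\le\sqrt2+\beta2^N<1/\sqrt\Lambda$.

All probabilities are rational. So we can realize the variables on a set $V$ of
$n$ equally likely points, where $n$ is arbitrarily large, $4/n<|\mu_m|$, and
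each possible value of $(\zeta,r,\xi_1,\dots,\xi_m)$ is taken on a class of at
least two points. The weights
$$
 w_{ij}=\frac1{n^2}\Big(1+\sum_{l=1}^m\mu_lf_l(i)f_l(j)\Big)
$$
lie in $(0,2/n^2)$. They give $d_i=1/n$ and $\TT f_l=\mu_lf_l$, and $\TT$
vanishes on the orthogonal complement of $\1,f_1,\dots,f_m$. Within each class,
of size $p$ say, delete the loops and multiply the other weights by $p/(p-1)$.
This changes neither the degrees nor the action of $\TT$ on functions that are
constant on the classes. A function of zero sum supported on one class becomes
an eigenfunction with eigenvalue in $[-4/n,0]$. Thus the spectrum is as stated.
The partition according to $\zeta$ shows that $s^2\le m\beta^2$.

For every real $t$ and every $l$,
$$
 \E e^{-a_l|\xi_l-t|}\le\frac1{2q}\sum_{u\in\Z}e^{-a_l|u/q-t|}
 \le\frac1q+\frac1{a_l}\le\frac2{a_l}.
$$
By independence and Markov's inequality, for all real $t_1,\dots,t_m$,
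\begin{equation}\label{ball}
 \P\Big(\sum_{l=1}^ma_l|\xi_l-t_l|\le2m\Big)\le\Gamma,\quad\textrm{where}\quad
 \Gamma=\prod_{l=1}^m\frac{4e^2\gamma}{\beta|\mu_l|}.
\end{equation}

To prove (i), take the largest $N$ satisfying~(\ref{N}). Then
$2(N+2)\ge\ln(1/(\beta^2\Lambda))$ and $\beta^2\Lambda\le m\beta|\mu_1|$, so
\begin{equation}\label{Nlarge}
 \ln\frac e{\beta|\mu_1|}\le2N+5+\ln m\le7mN .
\end{equation}
Let $P$ have $K$ clusters, projection $\QQ$, and $\err(P)\le\gamma$. By
Lemma~\ref{oneside}, $\|f_l-\QQ f_l\|\le\gamma/|\mu_l|$. Put
$g_l=\frac\kappa\beta(\QQ f_l-v_l)$. The vector $(g_1,\dots,g_m)$ takes at most
$kK$ values, and $a_l^2\,\E(r\xi_l-g_l)^2\le1$.

Let $\tilde\P$ be the probability measure with density $r^2$ with respect to
$\P$. Under $\tilde\P$, the variable $r$ is uniform on its $N$ non-zero values,
while the $\xi_l$ keep their joint distribution and remain independent of $r$.
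Furthermore, $a_l^2\,\tilde\E(\xi_l-g_l/r)^2\le1$. By Markov's inequality and
$a_1\ge4$, the events
$$
 \sum_{l=1}^ma_l|\xi_l-g_l/r|\le2m\qquad\textrm{and}\qquad|\xi_1-g_1/r|\le\frac12
$$
have $\tilde\P$-probability at least $1/2$ and $3/4$, respectively. So both
occur with probability at least $1/4$. The second event implies
$r/2\le|g_1|\le5r/2$, which leaves at most three values of $r$ for each value
of $(g_1,\dots,g_m)$. Summing~(\ref{ball}) over these possibilities, we obtain
$1/4\le3kK\Gamma/N$. By~(\ref{Nlarge}),
$$
 K\ge\frac1{84mk\,\Gamma}\ln\frac e{\beta|\mu_1|}.
$$
This implies (i), since $84m(m+1)\le168^m$ and $168\cdot4e^2<c$.

To prove (ii), take $N=1$, so that $r=1$ and $|f_l|\le4$. Let the partition
$(V_1,\dots,V_K)$ with projection $\QQ$ be $\alpha$-volume regular, where
$\alpha=\gamma/(16K)$. For all $X,Y\subseteq V$, summation over the cluster
pairs gives
$$
 |\langle\1_X,(\TT-\QQ\TT\QQ)\1_Y\rangle|
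 \le\alpha\Big(\sum_{a=1}^K\sqrt{\Vol(V_a)}\Big)^2\le K\alpha .
$$
Hence $|\langle f,(\TT-\QQ\TT\QQ)g\rangle|\le4K\alpha$ whenever $f$ and $g$
take values in $[-1,1]$. It follows that
$\E|\mu_lf_l-\QQ\TT\QQ f_l|\le16K\alpha=\gamma$. Now put
$g_l=\frac\kappa\beta(\mu_l^{-1}\QQ\TT\QQ f_l-v_l)$. Again $(g_1,\dots,g_m)$
takes at most $kK$ values, and $a_l\,\E|\xi_l-g_l|\le1$. Markov's inequality
and~(\ref{ball}) give $1/2\le kK\Gamma$, which implies (ii). \qed
\end{pf}

\begin{rem}
Take $\beta=1$ and $\gamma=4\eps$ in (i). Then the number of clusters in
Corollary~\ref{spectral} is optimal, apart from the value of $c$, for every
list of structural eigenvalues with $\sum_{l<k}|\mu_l|\le1/16$ and
$|\mu_1|\ge32\eps$. We do not claim this for every individual spectrum outside
that range.
\end{rem}

\begin{rem}
Let $K\ge k$ and $0<s_0\le1$ be given, and compute $s_K$ from~(\ref{sK}) with
$\bar s=s_0$. Take $\mu_l=1/(16m)$ and $\beta=s_0/\sqrt m$, so that $s\le s_0$,
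and put $c_k=1/(32c\,m^{3/2})$. With $\gamma=c_ks_K$, the bound in (i) is at
least $2^mK$. Hence every partition with at most $K$ clusters has
$\err(P)>c_ks_K$, although $|\mu_k|\le4/n$. So the term $s_K$ of
Theorem~\ref{main}~(ii) is optimal up to a factor depending only on $k$.

With $\gamma=c_ks_0K^{-1/m}$, part (ii) gives graphs in which no partition with
at most $K$ clusters is $\frac1{16}c_ks_0K^{-k/(k-1)}$-volume regular. So the
power of $K$ in the middle term of Theorem~\ref{main}~(iii) is optimal too. We
do not know whether the logarithm is needed in that term.
\end{rem}

\begin{rem}
Condition~(\ref{N}) serves only to keep the weights between 0 and $2/n^2$. If
negative weights and loops are allowed, then $N$ can be arbitrarily large with
the same degrees and the same non-zero eigenvalues, and the proof still gives
$K\ge N/(12k\Gamma)$. Therefore, Corollary~\ref{spectral} has no analogue for
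arbitrary symmetric matrices, even of rank 2.
\end{rem}

\section{Summary}

If only $k-1$ eigenvalues of the normalized modularity matrix exceed $\eps$ in
absolute value, the graph need not be close to one with $k$ homogeneous
clusters. However, it is always within $4\eps$, in spectral norm, of one with
at most $(c/\eps)^{k-1}$ such clusters. This holds for sparse and dense graphs
alike, whatever the degrees are. Between these two numbers of clusters, the
contribution of the $k$-variance can be reduced at the rate~(\ref{sK}) by
refining the $k$-means partition, and for fixed $k$ no partitioning method has
a better rate in the worst case.

\end{document}
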